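# Short Proofs of Strong Duality and Convergence for Generalized Dual Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit two-stage stochastic programs in which both stages may be mixed-integer. Zhang and Jiang (2026) showed that nonlinear regularizers close the gap left by dual decomposition, and that an iterative algorithm for the resulting generalized dual decomposition (GDD) converges to the optimal value. We give simpler, self-contained proofs of both results. Strong duality follows by moving all costs into one scenario. The same argument covers the constrained form of GDD and removes its boundedness hypothesis. Convergence follows from one inequality and the pigeonhole principle, without cluster points, nested subsequences, or quoted error bounds. This proof also bounds the number of iterations and, for regularizers built from cuts, needs no structural assumption on the recourse problems.

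## 1. Introduction

Our subject is the two-stage stochastic program

$$
v^*:=\inf_{x\in X}F(x),\qquad F:=\sum_{i=1}^N f_i. \tag{SP}
$$

The first-stage decision $x$ ranges over $X\subseteq\mathbb Z^{p_1}\times\mathbb R^{n_1-p_1}$, and $f_i(x)$ is the probability-weighted cost of scenario $i$ under optimal recourse. We assume throughout that $v^*$ is finite. Integer recourse makes the $f_i$ nonconvex, and a large $N$ calls for methods that handle one scenario at a time.

Primal methods approximate the recourse cost from below by cuts. Laporte and Louveaux (1993) did so for binary first-stage variables, and Ahmed et al. (2022) handled mixed-integer variables with nonconvex Lipschitz cuts. Lan (2022) and Zhang and Sun (2022) bounded the iteration counts of cutting methods in the convex and nonconvex settings, respectively.

Dual methods give each scenario its own copy of $x$ and put a price on disagreement. Linear prices can leave a gap, which Carøe and Schultz (1999) closed by branching. For binary shared variables, Cifuentes et al. (2024) closed it by dualizing redundant nonlinear constraints, and Angulo and Dey (2026) generated such constraints dynamically. Zhang and Jiang (2026), hereafter ZJ, allowed arbitrary price functions, called regularizers, on a mixed-integer domain. They proved that this dual is exact and that an algorithm for it converges.

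We reprove all five theorems of ZJ and keep their numbering, so Theorem $k$ below contains their Theorem $k$. The simplifications are the following.

1. **Strong duality (Theorems 1 and 5).** ZJ average the scenario costs. For the constrained form they give a second proof, with a uniform penalty and a contradiction argument that requires a bounded, nonnegative objective. We obtain both theorems from a single transfer of costs. For real-valued $f_i$, their proof of Theorem 1 is already short and our saving is small. The larger gain is that the second proof and its hypotheses disappear.
2. **Convergence (Theorems 3 and 4).** ZJ invoke the error bounds of Hoffman (1952) and Robinson (1975), identify limits along convergent subsequences, and align the scenarios by $N$ nested extractions. We cut $X$ into small pieces and observe that an iteration with a large gap must visit a new piece. Continuity of the recourse functions is needed only for Theorem 3, and we prove it directly.
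3. **The general convergence criterion (Theorem 2).** Our convergence proofs bypass this criterion. It has a short proof of its own, one scenario at a time.

The ingredients have precedents. Price functions are classical (Tind and Wolsey 1981), and shifting costs among subproblems is known as reparameterization in graphical models (Sontag et al. 2011). Our count adapts the packing argument in Proposition 1 of Lan (2022), who credits its construction to Ruszczyński, and the covering argument of Zhang and Sun (2022). Our estimate for cuts is close to one of Ahmed et al. (2022). Those analyses concern increasing sequences of Lipschitz minorants, whereas the piecewise constant regularizers of ZJ need not be continuous, increasing, or minorants. We show that the one-sided inequality (3) below is enough for the count.

Section 2 treats duality, Section 3 the algorithm, and Section 4 the constrained form. Section 5 concludes, and the Appendix contains the proofs.

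**Notation.** We write $[N]=\{1,\dots,N\}$. Norms, distances, and diameters are Euclidean. Vector inequalities are componentwise, and $e$ is the vector of ones.

## 2. The Generalized Dual Decomposition Formulation

For regularizers $g_1,\dots,g_N:X\to\mathbb R$, let

$$
D(g):=\sum_{i=1}^N\ \inf_{x\in X}\{f_i(x)+g_i(x)\}.
$$

The dual problem of ZJ is

$$
v_{\mathrm{GDD}}:=\max\Big\{D(g):\ \sum_{i=1}^N g_i=0\ \text{ on }X\Big\}. \tag{GDD}
$$

Restricting the $g_i$ to be linear gives ordinary dual decomposition.

**Theorem 1 (Weak and Strong Duality).** *Let $f_1,\dots,f_N:X\to\mathbb R\cup\{+\infty\}$. If $\sum_i g_i\le0$ on $X$, then $D(g)\le v^*$. Equality holds for some real-valued $g$ with $\sum_i g_i=0$, so $v_{\mathrm{GDD}}=v^*$. For this $g$, every optimal solution of (SP) attains all $N$ infima in $D(g)$.*

The value $+\infty$ represents infeasible recourse. Allowing it makes the constrained form in Section 4 a special case.

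## 3. Generalized Dual Decomposition Algorithms

In this section the $f_i$ are real-valued. The algorithm of ZJ approximates the regularizers $g_i^*:=F/N-f_i$, which satisfy

$$
\sum_{i=1}^N g_i^*=0,\qquad f_i+g_i^*=F/N. \tag{1}
$$

**Algorithm 1 (ZJ).** Start from $\mathcal X^0=\varnothing$ and $g_i^0=0$. For $t=0,1,2,\dots$:

1. For each $i\in[N]$, find a minimizer $x_t^i$ of $f_i+g_i^t$ over $X$, and call the minimum $a_t^i$.
2. Set $\mathcal X^{t+1}=\mathcal X^t\cup\{x_t^1,\dots,x_t^N\}$.
3. Record $lb_t=\max_{s\le t}D(g^s)$ and $ub_t=\min_{x\in\mathcal X^{t+1}}F(x)$.
4. Build regularizers $g^{t+1}$ from $\mathcal X^{t+1}$.

As in ZJ, the algorithm presupposes that the minimizers in step 1 exist. Note that $D(g^t)=\sum_i a_t^i$ and $ub_t\ge v^*$.

### 3.1. Conditions for Convergence

By Theorem 1, $lb_t\le v^*$ provided that

$$
\sum_{i=1}^N g_i^t\le0\quad\text{on }X\text{ for every }t. \tag{2}
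$$

The general criterion of ZJ adds a condition on subsequences.

**Theorem 2 (Subsequence Criterion).** *Assume (2). Suppose that, for each $i$, every subsequence of the iterations has a further subsequence along which*

$$
\liminf\,(f_i+g_i^*)(x_t^i)\le\liminf\,a_t^i.
$$

*Then $lb_t\to v^*$.*

ZJ also require $x_t^i$ to converge along the further subsequence, which is not needed. For the concrete regularizers below we use a different condition, which involves no limits.

**Proposition 1 (Counting Iterations).** *Assume (2), and suppose that constants $C_i\ge0$ satisfy*

$$
g_i^t(x)\ \ge\ g_i^*(x)-C_i\operatorname{dist}(x,\mathcal X^t)\qquad\text{for all }x\in X,\ i\in[N],\ t\ge1. \tag{3}
$$

*Let $C=\sum_i C_i$. If $X$ is a union of $M$ pieces of diameter at most $r$, then*

$$
ub_t-lb_t\le Cr\qquad\text{for all }t\ge M.
$$

*In particular, if $X$ is bounded, then $lb_t$ and $ub_t$ both converge to $v^*$.*

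For instance, if $X$ lies in a cube of side $R>0$ and $C>0$, the gap is at most $\epsilon$ once $t\ge\lceil RC\sqrt{n_1}/\epsilon\rceil^{n_1}$. If $X$ is finite, taking $r=0$ shows that the gap vanishes once $t\ge|X|$.

### 3.2. Piecewise Constant Regularizers

For $t\ge1$, let $c_t(x)$ be a point of $\mathcal X^t$ nearest to $x$, with ties broken arbitrarily. The Voronoi regularizers of ZJ are

$$
g_i^t(x):=g_i^*(c_t(x)). \tag{4}
$$

At a tie, we also allow scenario $i$ to use another nearest point at which $g_i^*$ is smaller. This covers the lower semicontinuous version of (4) that ZJ use to solve the subproblems. Their two assumptions are as follows.

**Assumption 1 (Complete Continuous Recourse).** Each recourse function has the form

$$
f_i(x)=\min\{\ell(y,z):\ L(x,y,z)\le0,\ y\in Y\cap\mathbb Z^{p_2},\ z\in Z\},
$$

where $Z\subseteq\mathbb R^{n_2-p_2}$, the data may depend on $i$, and one of the following holds.

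1. The maps $\ell$ and $L$ are affine, and $Y$ and $Z$ are polyhedra. Every pair $(x,y)\in X\times(Y\cap\mathbb Z^{p_2})$ admits some $z\in Z$ with $L(x,y,z)\le0$.
2. The maps $\ell$ and $L$ are Lipschitz, $L$ is convex in $z$, $Y$ is compact, and $Z$ is compact and convex. For some $\delta>0$, every such pair $(x,y)$ admits some $z\in Z$ with $L(x,y,z)<-\delta e$.

**Assumption 2 (Compactness).** $X$ is compact.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Then the regularizers (4) satisfy (2) and (3), and so $lb_t\to v^*$ and $ub_t\to v^*$.*

### 3.3. Valid, Tight, and Lipschitz Continuous Regularizers

The second construction of ZJ attaches a cut $\mathcal L_i(c,\cdot)$ to each $c\in X$ and sets

$$
g_i^t(x):=\max_{c\in\mathcal X^t}\mathcal L_i(c,x)\qquad(t\ge1). \tag{5}
$$

The cuts are *valid* if $\mathcal L_i(c,\cdot)\le g_i^*$ on $X$, and *tight* if $\mathcal L_i(c,c)=g_i^*(c)$. They are *uniformly Lipschitz* if each $\mathcal L_i(c,\cdot)$ is Lipschitz with a constant $K_i$ independent of $c$.

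**Theorem 4.** *Let $X$ be bounded, and let the cuts be valid, tight, and uniformly Lipschitz. Then the regularizers (5) satisfy (2) and (3) with $C_i=2K_i$, and so $lb_t\to v^*$ and $ub_t\to v^*$.*

ZJ prove the convergence of $lb_t$ under Assumptions 1 and 2. Here Assumption 1 plays no role.

## 4. Extension to the Constrained Form

Suppose now that the scenarios share an objective $f$ and differ in their feasible sets $X_1,\dots,X_N$.

**Theorem 5 (GDD with Constraints).** *Let $f$ be real-valued on $X:=\bigcup_i X_i$, and let $u^*:=\inf\{f(x):x\in\bigcap_i X_i\}$ be finite. Then*

$$
u^*=\max\Big\{\frac1N\sum_{i=1}^N\inf_{x\in X_i}\{f(x)+g_i(x)\}:\ \ g_i:X\to\mathbb R,\ \ \sum_{i=1}^N g_i=0\Big\}.
$$

*If $u^*$ is attained, then so are the inner infima for a maximizing $g$.*

ZJ assume in addition that $f$ is nonnegative and bounded on $X$. Without that hypothesis, the theorem applies directly to the epigraph form of robust optimization, whose objective is unbounded above.

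**Example 1.** Take $X_1=\mathbb R$, $X_2=[0,\infty)$, and $f(x)=x^3$, so that $u^*=0$. Averaging with a uniform penalty $P$ for infeasibility, as in ZJ, gives the first subproblem the objective $(x^3+P)/2$ on $x<0$. This is unbounded below for every $P$. Our proof chooses the penalty point by point and can take $g_1(x)=|x|^3=-g_2(x)$. Both subproblems then have value $0$. □

## 5. Conclusion

GDD is exact because its regularizers can move all costs into one scenario. Its algorithm converges because a large gap forces a visit to a new piece of a bounded set. These observations prove the five theorems of ZJ, weaken the hypotheses of Theorems 4 and 5, and bound the number of iterations. We have not considered the polyhedral results of ZJ or their nested Voronoi variant, in which a point need not be assigned to its nearest center.

## References

Ahmed S, Cabral FG, Freitas Paulo da Costa B (2022) Stochastic Lipschitz dynamic programming. *Mathematical Programming* 191. arXiv:1905.02290.

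Angulo G, Dey SS (2026) Decomposition of sparse integer programs via nonlinear edge encodings and column-and-row generation. arXiv:2609.05665.

Carøe CC, Schultz R (1999) Dual decomposition in stochastic integer programming. *Operations Research Letters* 24:37–45.

Cifuentes D, Dey SS, Xu J (2024) Lagrangian dual for integer optimization with zero duality gap that admits decomposition. arXiv:2411.12085.

Hoffman AJ (1952) On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49:263–265.

Lan G (2022) Complexity of stochastic dual dynamic programming. *Mathematical Programming* 191. arXiv:1912.07702.

Laporte G, Louveaux FV (1993) The integer L-shaped method for stochastic integer programs with complete recourse. *Operations Research Letters* 13:133–142.

Robinson SM (1975) An application of error bounds for convex programming in a linear space. *SIAM Journal on Control* 13:271–273.

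Sontag D, Globerson A, Jaakkola T (2011) Introduction to dual decomposition for inference. *Optimization for Machine Learning* (MIT Press).

Tind J, Wolsey LA (1981) An elementary survey of general duality theory in mathematical programming. *Mathematical Programming* 21:241–261.

Zhang P, Jiang R (2026) Generalized dual decomposition. arXiv:2605.14273.

Zhang S, Sun XA (2022) Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. *Mathematical Programming* 196. arXiv:1912.13278.

## Appendix A. Proofs

### A.1. Proof of Theorem 1

If $\sum_i g_i\le0$, then $D(g)\le\sum_i(f_i+g_i)(x)\le F(x)$ for every $x\in X$, so $D(g)\le v^*$.

For real-valued costs, take

$$
g=(f_2+\dots+f_N,\ -f_2,\ \dots,\ -f_N).
$$

These functions sum to zero, and the subproblem objectives are $F,0,\dots,0$. Hence $D(g)=v^*$.

If some costs are infinite at a point $x$, first replace them there by real numbers large enough to keep the total at least $v^*$, and define $g$ from the modified costs. The true subproblem objectives dominate the modified ones, so they are at least $v^*,0,\dots,0$, and again $D(g)=v^*$. At an optimal solution of (SP) nothing is replaced, and these $N$ bounds are attained. □

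### A.2. Proof of Theorem 2

Fix $i$ and $\epsilon>0$. By (1), $f_i+g_i^*\ge v^*/N$. If $a_t^i\le v^*/N-\epsilon$ for infinitely many $t$, the hypothesis applied to those iterations gives $v^*/N\le v^*/N-\epsilon$, which is false. Summing over $i$ and using (2), we get $v^*-N\epsilon\le D(g^t)\le lb_t\le v^*$ for all large $t$. □

### A.3. Proof of Proposition 1

Each piece is visited for the first time in at most one iteration. So one of the $M+1$ iterations $0,\dots,M$, say $s$, visits no new piece. Every $x_s^i$ then shares a piece with a point of $\mathcal X^s$, so $s\ge1$ and $\operatorname{dist}(x_s^i,\mathcal X^s)\le r$. By (3) and (1),

$$
a_s^i\ \ge\ (f_i+g_i^*)(x_s^i)-C_ir\ =\ F(x_s^i)/N-C_ir\ \ge\ ub_s/N-C_ir.
$$

Summing over $i$ gives $lb_s\ge ub_s-Cr$, and the gap never increases afterwards. If $X$ is bounded, $r$ can be arbitrarily small, and $lb_t\le v^*\le ub_t$ gives convergence. □

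### A.4. Proof of Theorem 3

By (1), $\sum_i g_i^t(x)\le\sum_i g_i^*(c_t(x))=0$, which is (2). By Lemma 1 below, $g_i^*=F/N-f_i$ has a Lipschitz constant $C_i$. Since $g_i^t(x)$ is the value of $g_i^*$ at a point of $\mathcal X^t$ nearest to $x$, (3) follows. Apply Proposition 1. □

### A.5. Proof of Theorem 4

For $t\ge1$, validity gives $g_i^t\le g_i^*$, hence (2). Let $c\in\mathcal X^t$ be nearest to $x$, and put $d=\|x-c\|$. Using the cut at $c$ and then the cut at $x$,

$$
g_i^t(x)\ \ge\ \mathcal L_i(c,x)\ \ge\ g_i^*(c)-K_id\ \ge\ \mathcal L_i(x,c)-K_id\ \ge\ g_i^*(x)-2K_id.
$$

The second and fourth inequalities use tightness and the Lipschitz bound, and the third uses validity. This is (3). Apply Proposition 1. □

### A.6. Lipschitz Continuity of the Recourse Functions

The next statement is Lemma 1 of ZJ. We prove the affine case by Fourier–Motzkin elimination, and the nonlinear case by the convex combination that underlies Robinson (1975).

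**Lemma 1.** *A real-valued $f_i$ satisfying Assumption 1 is Lipschitz on $X$.*

*Proof. Case 1.* Consider the linear system $z\in Z$, $L(x,y,z)\le0$, $\ell(y,z)\le\theta$. Eliminate the coordinates of $z$ one at a time, by requiring each lower bound on a coordinate to be at most each upper bound. This leaves finitely many inequalities in $(x,y,\theta)$, which hold exactly when a suitable $z$ exists. They are nonnegative combinations of the original inequalities, so each either omits $\theta$ or can be written as $\theta\ge\alpha_k^\top x+\beta_k^\top y+\gamma_k$.

For $x\in X$ and $y\in Y\cap\mathbb Z^{p_2}$, the original system is solvable when $\theta$ is large, so the inequalities that omit $\theta$ hold automatically. Therefore

$$
f_i(x)=\inf_{y\in Y\cap\mathbb Z^{p_2}}\ \max_k\ \{\alpha_k^\top x+\beta_k^\top y+\gamma_k\},
$$

with at least one index $k$ because $f_i$ is finite. This function is Lipschitz with constant $\max_k\|\alpha_k\|$.

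*Case 2.* Let $K$ be a Lipschitz constant for $\ell$ and for every component of $L$. Given $x,x'\in X$, let $(y,z)$ be optimal at $x$, and choose $\bar z\in Z$ with $L(x',y,\bar z)\le-\delta e$. Put

$$
\eta=K\|x-x'\|,\qquad \lambda=\frac{\eta}{\eta+\delta},\qquad z'=(1-\lambda)z+\lambda\bar z\in Z.
$$

Since $L(x',y,z)\le\eta e$, convexity gives $L(x',y,z')\le((1-\lambda)\eta-\lambda\delta)e=0$. Thus $(y,z')$ is feasible at $x'$, and

$$
f_i(x')-f_i(x)\ \le\ K\lambda\|\bar z-z\|\ \le\ \frac{K^2\operatorname{diam}Z}{\delta}\,\|x-x'\|.
$$

Exchanging $x$ and $x'$ completes the proof. □
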